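# Accelerated Economic Dispatch of an Isolated BESS Network with Line Losses and Capacity Limits by PI+Reset Consensus, without Knowledge of the Spectral Gap

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reset controllers have been introduced into the distributed economic dispatch (ED) of battery energy storage systems (BESSs) to speed up convergence. We ask whether they can change the order of the convergence time. Let the communication graph be fixed, undirected and connected, with nonzero Laplacian eigenvalues in $[1/\kappa,1]$. For the zero-crossing consensus protocol of Zhang, Liu and Chen the answer is no: for any nonnegative gains, some weighted network needs $\Omega(\kappa)$ rounds. For a different reset law the answer is yes. Each link integrates its error twice in parallel, and clears the second integrator whenever its modulus exceeds half that of the first. For costs that are $1$-smooth and $\chi^{-1}$-strongly convex, this time-invariant controller tracks the optimal allocation with time constant $O(\sqrt{\kappa\chi})$, without using $\kappa$ or $\chi$. Two such controllers, coupled by a logarithmic mismatch feedback with a round counter, solve the ED problem with quadratic line losses, binding capacity limits and buses without storage. Given a lower bound $\rho$ on the growth of the normalized average supply curve about the optimal price, the scheme reaches accuracy $\varepsilon$ in $O(\sqrt{\kappa/\rho}\,\log(\kappa/(\rho\varepsilon)))$ rounds. With weights computed from local degrees, this is $O(n\rho^{-1/2}\log(n/(\rho\varepsilon)))$ on every connected graph with $n$ agents. No linear protocol with graph-independent coefficients attains this exponential rate, even for averaging. The constants in our upper bounds are explicit but large.

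**Keywords:** Battery energy storage system, economic dispatch, distributed consensus, reset control, acceleration.

### Nomenclature

| Symbol | Meaning |
|---|---|
| MC; PI+R | marginal cost; proportional-integral with reset |
| $P_i$, $P_{m,i}$, $P_{M,i}$ | output of BESS $i$ and its lower and upper limits |
| $P_{D,i}$, $Z_i$ | load and loss ratio at bus $i$ |
| $\lambda_i^k$, $\lambda^*$ | price held by agent $i$; optimal price |
| $g_i$, $G$ | surplus curve of bus $i$; average of these curves |
| $\Delta\hat P_i^k$ | estimated average power mismatch |
| $\xi$, $\nu$, $w$ | control error, plain integrator, reset integrator |
| $\lvert s\rvert$ | Euclidean norm |
| $\lVert s\rVert$, $\bar s$ | $\lvert s\rvert/\sqrt n$ and $n^{-1}\sum_i s_i$, for a vector stacked over the agents |

## 1. Introduction

An isolated network of batteries must cover its own load and line losses, and should do so at least cost. Distributed ED schemes solve this problem by exchanging prices between neighbors. Their speed is limited by the communication graph. A proportional consensus protocol has a time constant of order $\kappa$, which grows as $n^2$ along a radial feeder. The purpose of adding integrators and resets is to do better with an equally simple local rule.

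*1) On reset schemes.* Reset control begins with Clegg's integrator [4]. It can overcome some overshoot limitations of linear feedback [5, 6], and it was applied to synchronization in [7]. Zhang, Liu and Chen [1] add zero-crossing resets to the proportional ED scheme of [3], which handles both losses and capacity limits. A grid-connected version appears in [2]. The simulations in [1] show shorter settling times, but no improvement in the dependence on the network is proved.

*2) On accelerated schemes.* Momentum and Chebyshev methods have time constants of order $\sqrt\kappa$ when they are tuned to the spectrum [12, 13, 14]. Olshevsky [8] obtains average consensus in $O(n\log(1/\varepsilon))$ rounds if all agents know $n$ within a constant factor. The survey [9] asks whether quadratic time can be improved without such knowledge. Finite-time algorithms [10, 11] take a different route, with memory that grows with the network. In centralized optimization, restarts, resets and curvature estimates reduce or remove the need for tuning [15, 16, 17]. Their tests use inner products, norms or objective values, which no single agent can evaluate.

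We show that a local reset law gives the accelerated rate without spectral information, and that this rate survives losses and capacity limits. The contributions are the following.

1. A single-loop ED scheme converges with time constant $O(\sqrt{\kappa/\rho})$ on every fixed connected undirected graph (Theorem 2). It needs normalized data, a round counter and the growth bound $\rho$ of Assumption 1. The only graph information required is the degrees of an agent and its neighbors. The agents need not know which units saturate, and these units may fill large regions of the network.
2. The underlying PI+R controller is time invariant and has fixed numerical gains. It attains the accelerated rate for all smooth strongly convex costs with a known smoothness bound, and it satisfies a tracking estimate under arbitrary load changes (Theorem 1). In particular, it gives linear-time averaging with no knowledge of $n$ (Corollary 1).
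3. The choice of reset law matters. The zero-crossing consensus protocol of [1] needs $\Omega(\kappa)$ rounds in the worst case over weighted graphs, for all nonnegative gains (Theorem 3). Linear protocols with graph-independent coefficients also miss the accelerated rate (Proposition 1).

Several ingredients have precedents. A plain integrator in parallel with a reset integrator is the PI+CI structure of [5]. Relative thresholds are standard in event-triggered control [18], and frequency-independent damping is the idea behind hysteretic models such as [19]. Our treatment of capacity limits is a running proximal-point iteration [20, 21]. Logarithmic gains occur in hyperexponential stabilization [22], and invariant error envelopes in funnel control [23]. Proposition 1 is a network form of a classical obstruction for fast decreasing polynomials [24].

Section 2 formulates the problem. Section 3 constructs and analyzes the scheme. Section 4 compares it with other protocols by means of lower bounds, and Section 5 concludes.

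## 2. Preliminaries

We first reduce the ED problem to an equation for the price. We then state the objectives and the assumptions on the graph.

### 2.1 The Optimal Dispatch

As in [1], consider

$$
\min\sum_{i=1}^n(\beta_iP_i^2+\alpha_iP_i)\quad\text{s.t.}\quad\sum_{i=1}^n(P_i-Z_iP_i^2-P_{D,i})=0,\quad P_{m,i}\le P_i\le P_{M,i}.\tag{1}
$$

A bus without storage has $P_{m,i}=P_{M,i}=0$. We suppose that (1) is feasible and that $Z_i\ge0$, $2Z_iP_{M,i}<1$ and $\beta_i+\alpha_iZ_i>0$. The marginal cost

$$
\mathrm{MC}_i(P)=\frac{2\beta_iP+\alpha_i}{1-2Z_iP}
$$

then has the positive derivative $2(\beta_i+\alpha_iZ_i)/(1-2Z_iP)^2$ between the limits. Let $P_i(\lambda)$ be its inverse, extended to $\mathbb R$ by the constants $P_{m,i}$ and $P_{M,i}$. Both $P_i(\lambda)$ and the surplus

$$
q_i(\lambda)=P_i(\lambda)-Z_iP_i(\lambda)^2-P_{D,i}
$$

are nondecreasing and Lipschitz. By feasibility, $\sum_iq_i(\lambda^*)=0$ for some $\lambda^*$.

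The function $\beta_iP^2+\alpha_iP-\lambda^*(P-Z_iP^2)$ has derivative $(1-2Z_iP)(\mathrm{MC}_i(P)-\lambda^*)$. Its unique minimizer between the limits is therefore $P_i(\lambda^*)$. Summing over $i$ shows that $P_i^*=P_i(\lambda^*)$ is the unique solution of (1).

Choose the unit of power so that every $q_i$ is $1$-Lipschitz and $|q_i(0)|\le1$. Fix a bounded price window containing $0$ and $\lambda^*$. Let $g_i$ equal $q_i$ on the window and continue with slope $1$ outside it. This continuation is used only inside the controller.

The analysis needs only the next assumption. We allow prices in $\mathbb R^H$, as in dispatch over $H$ periods. Problem (1) has $H=1$.

**Assumption 1.** Each $g_i:\mathbb R^H\to\mathbb R^H$ is the gradient of a convex function, is $1$-Lipschitz, and satisfies $|g_i(0)|\le1$. The agents know a number $\rho\in(0,1]$ such that $G=n^{-1}\sum_ig_i$ satisfies

$$
G(\lambda^*)=0,\qquad\langle G(\lambda),\lambda-\lambda^*\rangle\ge\rho|\lambda-\lambda^*|^2\quad\text{for all }\lambda.\tag{2}
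$$

**Remark 1.** For (1), suppose that a fraction $f$ of the curves $q_i$ have slope at least $s$ within distance $r$ of $\lambda^*$. If the window has length $\Lambda$, then (2) holds with $\rho=fs\min\{1,r/\Lambda\}$. Hence a positive $\rho$ exists whenever one unit is strictly inside its limits at the optimum. It does not depend on the graph or on where the free units are located.

### 2.2 Control Objectives

We seek a scheme with three properties.

- Every output respects its limits in every round.
- The prices converge geometrically to $\lambda^*$. The outputs then converge to $P_i^*$ and the power mismatch converges to zero.
- The time constant grows only as $\sqrt\kappa$, although the agents know no bound on $\kappa$.

### 2.3 Graph Theory

The $n\ge2$ agents communicate in synchronous rounds. The edges carry weights $a_{ij}=a_{ji}>0$, and the Laplacian $L$ has eigenvalues $0=\eta_1\le\eta_2\le\dots\le\eta_n$.

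**Assumption 2.** The graph is fixed, undirected and connected, and $1/\kappa\le\eta_2\le\eta_n\le1$.

The next lemma shows that this normalization can be arranged locally. It is standard; compare [8, Lemma 2.2].

**Lemma 1.** On a connected graph with degrees $d_i$, the weights $a_{ij}=1/(d_i+d_j)$ satisfy Assumption 2 with $\kappa=6n^2$.

*Proof.* Summing $(s_i-s_j)^2/(d_i+d_j)\le s_i^2/d_i+s_j^2/d_j$ over the edges gives $\eta_n\le1$.

A unit vector $s\perp\mathbf1$ has two entries that differ by at least $n^{-1/2}$. Join the corresponding vertices by a shortest path. Every vertex is adjacent to at most three vertices of this path, so $d_i+d_j$ sums to at most $6n$ over its edges. The Cauchy–Schwarz inequality gives $1/n\le6n\,s^TLs$. ∎

## 3. A Distributed PI+Reset Scheme for Accelerated Economic Dispatch

We present the scheme, analyze one reset loop under arbitrary inputs, and then close the mismatch feedback.

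### 3.1 The Distributed Control Scheme

For a scalar error sequence $\xi^0,\xi^1,\dots$, put $\nu^{-1}=w^{-1}=0$ and define

$$
\begin{aligned}
\nu^k&=\nu^{k-1}+\xi^k,\qquad\tilde w^k=w^{k-1}+\xi^k,\\
w^k&=\begin{cases}\tilde w^k,&|\tilde w^k|\le\frac12|\nu^k|,\\0,&\text{otherwise},\end{cases}\\
\mathcal R^k[\xi]&=\xi^k+\tfrac12\nu^k+\tfrac12w^k.
\end{aligned}\tag{3}
$$

On vectors, $\mathcal R$ acts on each component separately, so different components reset at different times. We place one controller on each link. For a node signal $s$, write

$$
\mathcal U_i^k[s]=\sum_ja_{ij}\,\mathcal R^k[s_i-s_j].
$$

Since $\mathcal R[c\xi]=c\mathcal R[\xi]$ for every real $c$, the two ends of a link can keep separate copies of its controller. It also follows that $\sum_i\mathcal U_i^k[s]=0$, whenever the resets occur.

The mismatch feedback is

$$
\varphi_k(u)=\frac{u}{k+1}\ln\Big(1+\frac{k+1}{|u|}\Big),\qquad\varphi_k(0)=0.
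$$

Starting from $z_i^0=p_i^0=0$, agent $i$ runs

$$
\begin{aligned}
&\lambda_i^k+\rho^{-1}g_i(\lambda_i^k)=z_i^k,\\
&\Delta\hat P_i^k=\rho(\lambda_i^k-p_i^k),\qquad b_i^k=20\rho^{-1}\varphi_k(\Delta\hat P_i^k),\\
&z_i^{k+1}=z_i^k-\mathcal U_i^k[\lambda]+b_i^k,\\
&p_i^{k+1}=p_i^k-\mathcal U_i^k[p]+b_i^k.
\end{aligned}\tag{4}
$$

The first line is a local, strongly monotone equation with a unique solution $\lambda_i^k$. The agent broadcasts $\lambda_i^k$ and $p_i^k$. For problem (1) it outputs $P_i^k=P_i(\lambda_i^k)$, which always respects the limits.

We have $\bar z^k=\bar p^k$ for all $k$. Consequently,

$$
\sum_i\Delta\hat P_i^k=-\sum_ig_i(\lambda_i^k),
$$

so the estimates sum to the total mismatch of the curves $g_i$ in every round.

### 3.2 Analysis of the Reset Loop

Both consensus loops in (4) have the form

$$
\xi^k=A^T\nabla C(z^k),\qquad z^{k+1}=z^k-A\,\mathcal R^k[\xi]+b^k.\tag{5}
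$$

In this subsection, $b^k$ is an arbitrary input. The function $C$ is $\chi^{-1}$-strongly convex with a $1$-Lipschitz gradient, and the nonzero singular values of $A$ lie in $[\kappa^{-1/2},1]$. Put $K=\sqrt{\kappa\chi}\ge1$.

Let $z^*(z)$ minimize $C$ on $z+\operatorname{range}A$. With $A^+$ the pseudoinverse, define

$$
F(z)=C(z)-C(z^*(z)),\qquad e(z)=\sqrt{2F(z)},\qquad X(z)=A^+(z-z^*(z)).
$$

**Lemma 2.** For all $z$ and $b$:

- (a) $|\nabla C(z)-\nabla C(z^*(z))|\le e(z)\le|z-\arg\min C|$;
- (b) $e(z+b)\le e(z)+|b|$;
- (c) $|X(z)|\le Ke(z)$ and $|X(z+b)-X(z)|\le2K|b|$.

*Proof.* Write $z^*=z^*(z)$ and $\ell=\nabla C(z^*)$, so that $A^T\ell=0$. The function

$$
D(s)=C(s)-C(z^*)-\langle\ell,s-z^*\rangle
$$

is nonnegative with a $1$-Lipschitz gradient. Hence $|\nabla D|^2\le2D$. As $D(z)=F(z)$, this is the first inequality of (a). The second follows from $F\le C-\min C$ and smoothness.

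The difference $D-C$ is constant on each translate of $\operatorname{range}A$. Thus $F(s)=D(s)-D(z^*(s))\le D(s)$ for all $s$, and

$$
F(z+b)\le D(z+b)\le F(z)+e(z)|b|+\tfrac12|b|^2.
$$

This is (b).

Strong convexity gives $|z-z^*|\le\sqrt\chi\,e(z)$, and $A^+$ has norm at most $\sqrt\kappa$. This proves the first part of (c).

Let $\Delta z^*$ and $\Delta\ell$ be the changes in $z^*$ and $\ell$ when $z$ is replaced by $z+b$. Since $\Delta z^*-b\in\operatorname{range}A$, we have $\langle\Delta\ell,\Delta z^*\rangle=\langle\Delta\ell,b\rangle$. By cocoercivity this number is at least $|\Delta\ell|^2$, so $|\Delta\ell|\le|b|$. Strong convexity then gives $|\Delta z^*|^2\le\chi|b|^2$. Hence $X$ changes by at most $\sqrt\kappa(1+\sqrt\chi)|b|\le2K|b|$. ∎

Describe the state at the start of round $k$ by

$$
\nu=\nu^{k-1},\qquad w=w^{k-1},\qquad y=z^k+Av,\qquad\text{where }v=\tfrac12(\nu+w).
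$$

Every such state satisfies $\nu\in\operatorname{range}A^T$, and $|w_l|\le\frac12|\nu_l|$ for each component $l$.

A round has two parts. The *control step* maps $(y,\nu,w)$ to $(y',\nu',w')$, where $\xi=\xi^k$ and

$$
\nu'=\nu+\xi,\qquad\tilde w=w+\xi,\qquad w'=\tilde w-r,
$$

$$
y'=z^k-A\xi=y-Au,\qquad u=\tfrac12(\nu'+\tilde w).
$$

Here $r$ contains the components erased by the resets, so $|\tilde w|^2=|w'|^2+|r|^2$. The *input step* then replaces $y'$ by $y'+b^k$.

With $F=F(y)$ and $X=X(y)$, set

$$
S=\tfrac14(|\nu|^2+|w|^2),\qquad E=F+S,\qquad J=\langle X,\nu\rangle-S,\qquad m=\nu-w.
$$

Thus $m_l$ is the value of $\nu_l$ at its most recent reset. Primes denote values after the control step.

**Lemma 3.** The control step satisfies:

- (a) $E'\le E-\frac14|r|^2$ and $|u|^2\le2E$;
- (b) $J'-J\ge F'-\frac34|\nu'|^2$;
- (c) $\langle m,X-X'\rangle\ge\frac38|\nu'|^2-\frac12|r|^2$;
- (d) $m'=m+r$, and $|m_l|+|m_l'|\le5|r_l|$ whenever $r_l\ne0$.

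*Proof.* By smoothness and convexity, every vector $t$ satisfies

$$
C(y')\le C(z^k)-\tfrac12|\xi|^2\le C(z^k+At)-\langle\xi,t\rangle-\tfrac12|\xi|^2.\tag{6}
$$

Expanding the squares in $S$ gives

$$
\langle\xi,v\rangle+\tfrac12|\xi|^2=S'-S+\tfrac14|r|^2.\tag{7}
$$

The points $y$, $z^k$ and $y'$ have the same $z^*$. Taking $t=v$ in (6) and using (7) proves the first part of (a). The second follows from

$$
|u|^2\le\tfrac12(|\nu'|^2+|\tilde w|^2)=2S'+\tfrac12|r|^2\le2E.
$$

Next take $t=v-X$, for which $z^k+At=z^*$. Then (6) and (7) give

$$
\langle\xi,X\rangle\ge F'+S'-S+\tfrac14|r|^2.\tag{8}
$$

Let $\Pi$ be the orthogonal projection onto $\operatorname{range}A^T$. Then $X'=X-\Pi u$ and $\Pi\nu'=\nu'$, so

$$
\langle X',\nu'\rangle-\langle X,\nu\rangle=\langle\xi,X\rangle-\langle u,\nu'\rangle.
$$

Each component satisfies $u_l\nu_l'\le\frac34(\nu_l')^2+\frac14r_l^2$. Without a reset, this follows from $|\tilde w_l|\le\frac12|\nu_l'|$. With a reset, it follows from $\tilde w_l=r_l$ and $2r_l\nu_l'\le r_l^2+(\nu_l')^2$. Together with (8), this proves (b).

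Since $m=\nu'-\tilde w$,

$$
\langle m,X-X'\rangle=\tfrac12\langle\nu'-\tilde w,\nu'+\Pi\tilde w\rangle=\tfrac12\big(|\nu'|^2-|\Pi\tilde w|^2\big).
$$

The bound $|\tilde w|^2\le\frac14|\nu'|^2+|r|^2$ gives (c).

Finally, $m'=\nu'-w'=m+r$. At a reset, $|m_l'|=|\nu_l'|<2|r_l|$, and hence $|m_l|\le3|r_l|$. This is (d). ∎

By (b) and (c), the quantity $3\langle X,m\rangle-J$ decreases between resets by an amount comparable to the energy. It may jump upward at a reset, and resets may occur in every round. We therefore clip the cross term. By (d), the erased energy then pays for every jump.

Let $\omega(t,m)$ be the number $tm$ clipped to the interval $[-m^2/25,\,m^2/25]$. Put $\epsilon=1/(900K)$ and

$$
V=E-\epsilon J+\Psi,\qquad\Psi=\sum_l\omega(3\epsilon X_l,m_l).
$$

The number $K$ appears in $V$ but not in the controller.

**Lemma 4.** Let $\theta=1-1/(4000K)$. Then $|V-E|\le E/50$. The control step multiplies $\sqrt V$ by at most $\theta$, and an input step $b$ increases $\sqrt V$ by at most $|b|$.

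*Proof.* We have

$$
|X|\le K\sqrt{2E},\qquad|\nu|\le2\sqrt E,\qquad|m|\le\sqrt{8E}.\tag{9}
$$

Hence $|J|\le4KE$ and $|\Psi|\le3\epsilon|X||m|\le12\epsilon KE$. It follows that $|V-E|\le16E/900\le E/50$.

The function $\omega$ is locally Lipschitz. Clipping occurs only where $|m|\le25|t|$. Therefore, wherever the derivatives exist,

$$
|\partial_t\omega|\le|m|,\qquad|\partial_t\omega-m|\le25|t|,\qquad|\partial_m\omega|\le\tfrac2{25}|m|.\tag{10}
$$

Consider the control step. First change $X$ to $X'$ with $m$ fixed. By the second bound in (10), $\Psi$ increases by at most

$$
-3\epsilon\langle m,X-X'\rangle+\tfrac{25}2(3\epsilon)^2|u|\big(|X|+|X'|\big).
$$

By (9) and Lemma 3(a), the last term is at most $450K\epsilon^2E=\epsilon E/2$.

Then change $m$ to $m'$. By the third bound in (10) and Lemma 3(d), $\Psi$ increases by at most

$$
\tfrac1{25}\sum_l|r_l|\big(|m_l|+|m_l'|\big)\le\tfrac15|r|^2.
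$$

Adding these estimates and using Lemma 3(b) and (c), we obtain

$$
V'-V\le E'-E-\epsilon\big(F'+\tfrac38|\nu'|^2\big)+\big(\tfrac32\epsilon+\tfrac15\big)|r|^2+\tfrac\epsilon2E.
$$

Now $S'\le\frac5{16}|\nu'|^2$, so $F'+\frac38|\nu'|^2\ge E'$. Also $|r|^2\le4(E-E')$. Therefore

$$
V'-V\le-\tfrac\epsilon2E-\big(\tfrac15-7\epsilon\big)(E-E')\le-\frac{V}{2000K},
$$

which gives $\sqrt{V'}\le\theta\sqrt V$.

An input step changes only $y$. By Lemma 2(b) and (c), (9), and the first bound in (10), it increases $V$ by at most

$$
\sqrt{2E}\,|b|+\tfrac12|b|^2+2K\epsilon|b|\big(|\nu|+3|m|\big)\le\tfrac32\sqrt E\,|b|+\tfrac12|b|^2.
$$

The right side is at most $2\sqrt V|b|+|b|^2$, as required. ∎

**Theorem 1.** Let $C$ be $\chi^{-1}$-strongly convex with a $1$-Lipschitz gradient, and let the nonzero singular values of $A$ lie in $[\kappa^{-1/2},1]$. For every $z^0$ and every input sequence, the loop (3), (5) satisfies

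$$
e(z^k)\le3\theta^ke(z^0)+3\sum_{j=0}^{k-1}\theta^{k-1-j}|b^j|,\qquad\theta=1-\frac1{4000\sqrt{\kappa\chi}}.
$$

*Proof.* Initially $V=F(z^0)$. At the start of round $k$, Lemma 2(b) gives

$$
e(z^k)\le e(y)+|v|\le\sqrt{2F}+\sqrt{2S}\le2\sqrt E\le3\sqrt V.
$$

Iterating Lemma 4 completes the proof. ∎

For a network, let $A$ have one column for each edge $\{i,j\}$, with entries $\sqrt{a_{ij}}$ and $-\sqrt{a_{ij}}$ in rows $i$ and $j$. For vector prices, take its Kronecker product with $I_H$. Then $AA^T=L\otimes I_H$, and the homogeneity of $\mathcal R$ gives $\mathcal U[s]=A\mathcal R[A^Ts]$.

**Corollary 1.**

(a) Under Assumption 2, the protocol $p^{k+1}=p^k-\mathcal U^k[p]+b^k$ satisfies $\bar p^{k+1}=\bar p^k+\bar b^k$ and

$$
\|p^k-\bar p^k\|\le3e^{-k/(4000\sqrt\kappa)}\|p^0-\bar p^0\|+12000\sqrt\kappa\,\sup_j\|b^j\|.
$$

With $b=0$ and the weights of Lemma 1, it computes the average to relative accuracy $\varepsilon$ in $\lceil10^4n\ln(3/\varepsilon)\rceil$ rounds.

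(b) For $C$ as in Theorem 1, the componentwise iteration $z^{k+1}=z^k-\mathcal R^k[\nabla C(z)]$ satisfies

$$
C(z^k)-\min C\le9e^{-k/(2000\sqrt\chi)}\big(C(z^0)-\min C\big).
$$

*Proof.* Apply Theorem 1 with $C(p)=\frac12|p|^2$ for (a), and with $A=I$ and $b=0$ for (b). ∎

Here and below, subtracting a common value from a stacked vector means subtracting it at every agent.

### 3.3 The Effectiveness of the Dispatch Scheme

Capacity limits make the supply curves flat in places, so Theorem 1 does not apply to them directly. Scheme (4) applies it to the curves $\lambda+\rho^{-1}g_i(\lambda)$, and the mismatch feedback removes the resulting bias. Our analysis calls for a feedback gain of order $\sqrt{\rho/\kappa}$, which the agents do not know. The function $\varphi_k$ has this gain on the boundary of an exponentially shrinking envelope, and we show that the error never leaves that envelope.

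**Theorem 2.** Under Assumptions 1 and 2, let $T=10^8\sqrt{\kappa/\rho}$. Scheme (4) satisfies

$$
\|\lambda^k-\lambda^*\|\le\frac T\rho\,e^{-k/(2T)}\qquad\text{for all }k\ge0.
$$

In particular, for $0<\varepsilon\le\frac12$, the error stays below $\varepsilon$ after $O\big(\sqrt{\kappa/\rho}\,\log(\kappa/(\rho\varepsilon))\big)$ rounds.

*Proof.* **Step 1: the two reset loops.** Let $\Gamma_i$ be a convex function with gradient $\lambda+\rho^{-1}g_i(\lambda)$. It is $1$-strongly convex, and its gradient is $(2/\rho)$-Lipschitz. Put $C(z)=\sum_i\Gamma_i^*(z_i)$, where $\Gamma_i^*$ is the convex conjugate. Then $C$ satisfies the hypotheses of Theorem 1 with $\chi=2/\rho$, and $\nabla C(z^k)=\lambda^k$.

At $z^*(z^k)$ all agents have a common price $\lambda_c^k$. It is determined by

$$
\lambda_c^k+\rho^{-1}G(\lambda_c^k)=\bar z^k=\bar p^k.\tag{11}
$$

The minimizer of $C$ has components $g_i(0)/\rho$. Lemma 2(a) therefore gives $e(z^0)\le\sqrt n/\rho$.

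Apply Theorem 1 and Lemma 2(a) to this loop and to the $p$ loop, whose initial error is zero. With $\theta=1-1/(4000\sqrt{2\kappa/\rho})$, we obtain

$$
\rho\|\lambda^k-\lambda_c^k\|+\rho\|p^k-\bar p^k\|\le W^k,\tag{12}
$$

where

$$
W^0=3,\qquad W^{k+1}=\theta W^k+6\rho\|b^k\|.
$$

**Step 2: the mean error.** Define

$$
x^k=\rho(\lambda^*-\bar p^k),\qquad\Delta=\rho(\lambda_c^k-\bar p^k),\qquad\gamma=\rho(\lambda^*-\lambda_c^k).
$$

Then $x^k=\Delta+\gamma$ and $x^{k+1}=x^k-\rho\bar b^k$. By (11), $\Delta=-G(\lambda_c^k)$, so (2) gives $\langle\Delta,\gamma\rangle\ge|\gamma|^2$. In particular, $|\Delta|\ge|\gamma|$. Expanding $|x^k|^2$ now yields

$$
|\Delta|\le|x^k|,\qquad|\gamma|\le\tfrac12|x^k|,\qquad\langle x^k,\Delta\rangle\ge\tfrac12|x^k|^2.\tag{13}
$$

By (12), we can write $\Delta\hat P_i^k=\Delta+v_i$ with $\|v\|\le W^k$.

**Step 3: the envelope.** Let

$$
\psi_k=\frac{k+1}{e^{(k+1)/T}-1}.
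$$

The function $t/(1-e^{-t})$ is increasing, and $e^t-1\ge te^{t/2}$ for $t\ge0$. Also $e^{1/T}\le T/(T-1)$. Hence

$$
\psi_{k+1}\ge(1-1/T)\psi_k,\qquad\psi_k\le Te^{-k/(2T)},\qquad\psi_0\ge T-1.\tag{14}
$$

The modulus $|\varphi_k(u)|$ increases with $|u|$, and the ratio $|\varphi_k(u)|/|u|$ decreases. At $|u|=\psi_k$ the ratio equals $1/T$. It follows that

$$
|\varphi_k(u)|\le\frac{\max\{\psi_k,|u|\}}T\quad\text{for all }u,\tag{15}
$$

$$
\varphi_k(u)=cu\ \text{ with }c\ge\frac4{5T}\quad\text{if }|u|\le\tfrac54\psi_k.\tag{16}
$$

**Step 4: invariance.** We prove by induction that

$$
|x^k|\le\psi_k,\qquad W^k\le\psi_k/60.\tag{17}
$$

For $k=0$, condition (2) gives $|x^0|=\rho|\lambda^*|\le|G(0)|\le1$. Thus (17) follows from (14).

Assume (17) at round $k$, and write $\psi=\psi_k$ and $x=x^k$. Then $\|\Delta\hat P^k\|\le\frac{61}{60}\psi$. By (15),

$$
\rho|\bar b^k|\le\rho\|b^k\|\le\frac{20}T\sqrt{\psi^2+\|\Delta\hat P^k\|^2}\le\frac{30\psi}T.\tag{18}
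$$

Since $T(1-\theta)>10801$, we obtain

$$
W^{k+1}\le\frac\psi{60}\Big(\theta+\frac{10800}T\Big)\le\frac\psi{60}\Big(1-\frac1T\Big)\le\frac{\psi_{k+1}}{60}.
$$

If $|x|\le\psi/2$, then (18) gives $|x^{k+1}|\le(\frac12+\frac{30}T)\psi\le\psi_{k+1}$.

Suppose that $|x|>\psi/2$, and put $\hat x=x/|x|$. By (13), $\langle\hat x,\Delta\rangle\ge\psi/4$. We claim that, for every agent,

$$
T\langle\hat x,\varphi_k(\Delta+v_i)\rangle\ge\frac\psi5-6|v_i|.\tag{19}
$$

If $|v_i|\le\psi/4$, then (16) bounds the left side below by $\frac45(\psi/4-|v_i|)$. If $|v_i|>\psi/4$, then (15) bounds it below by $-\psi-|v_i|$. In each case (19) follows.

Average (19) over the agents and use $\|v\|\le\psi/60$. This gives $\langle\hat x,\rho\bar b^k\rangle\ge2\psi/T$. For any vector $s$,

$$
|x-s|\le|x|-\langle\hat x,s\rangle+\frac{|s|^2}{2|x|}.
$$

Taking $s=\rho\bar b^k$ and using (18), we conclude that

$$
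|x^{k+1}|\le\psi\Big(1-\frac2T+\frac{900}{T^2}\Big)\le\psi_{k+1}.
$$

This completes the induction. Finally, (12), (13) and (17) give

$$
\rho\|\lambda^k-\lambda^*\|\le W^k+\tfrac12|x^k|\le\psi_k.
$$

The theorem follows from (14). ∎

**Corollary 2.** Consider problem (1), normalized as in Section 2.1 and satisfying Assumption 1. On any connected graph with the weights of Lemma 1, the outputs of (4) always respect their limits and converge geometrically to the optimal dispatch. For $0<\varepsilon\le\frac12$, after $O\big(n\rho^{-1/2}\log(n/(\rho\varepsilon))\big)$ rounds,

$$
\|\lambda^k-\lambda^*\|\le\varepsilon,\qquad\Big|\frac1n\sum_i\big(P_i^k-Z_i(P_i^k)^2-P_{D,i}\big)\Big|\le\varepsilon.
$$

*Proof.* Apply Theorem 2 with $\kappa=6n^2$. The maps $P_i(\cdot)$ are Lipschitz, the maps $q_i$ are $1$-Lipschitz, and $\sum_iq_i(\lambda^*)=0$. ∎

### 3.4 Further Discussion

**Remark 2.** The order $\sqrt\kappa$ in Corollary 1(a) cannot be improved by any protocol that communicates along edges. Take a path whose size $n$ is divisible by three. Give the first third of the agents the common value $+1$ or $-1$, and the others $0$. For $n/3$ rounds, the last third cannot distinguish the two cases. In one case the relative error is therefore at least $1/\sqrt6$, while $\kappa=6n^2$ is admissible.

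The coefficient of $\log(1/\varepsilon)$ in Theorem 2 also has the order of the lower bound in [12], which concerns linear-span methods with high-dimensional variables. For scalar prices, we do not claim that the dependence on $\rho$ is optimal.

**Remark 3.** The round counter enters only through $\varphi_k$, which plays the role of the decaying gain in [1, 3]. It can be dropped if $H=1$ and all $g_i$ have slopes in $[s,1]$ for a known $s>0$. In that case, run the single loop

$$
z_i^k=g_i(\lambda_i^k)/s,\qquad z^{k+1}=z^k-\mathcal U^k[\lambda],\qquad z^0=0.
$$

It satisfies $\sum_ig_i(\lambda_i^k)=0$ in every round, and Theorem 1 applies with $\chi=1/s$.

## 4. Some Comparison Cases

We compare protocols on the consensus problem, by worst-case analysis rather than simulation. Table 1 summarizes the results under Assumption 2.

**Table 1.** Comparison of consensus protocols.

| Protocol | Gains may depend on $\kappa$ | Worst-case time scale |
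|---|---|---|
| Proportional | yes | $\Theta(\kappa)$ |
| Zero-crossing PI+R [1] | yes | $\Omega(\kappa)$, Theorem 3 |
| Tuned momentum or Chebyshev [8, 12] | yes | $O(\sqrt\kappa)$ |
| Linear, with any memory and time variation | no | not $O(\sqrt\kappa)$, Proposition 1 |
| PI+R law (3) | no | $O(\sqrt\kappa)$, Corollary 1 |

### 4.1 Case 1. Zero-Crossing Resets

With its mismatch coupling switched off, the MC consensus protocol of [1] is

$$
\begin{aligned}
\xi^k&=L\lambda^k,\qquad\lambda^{k+1}=\lambda^k-h_1\xi^k-h_2\nu^k,\\
\nu_i^k&=\begin{cases}\nu_i^{k-1}+\xi_i^k,&\xi_i^{k-1}\xi_i^k>0,\\\xi_i^k,&\text{otherwise}.\end{cases}
\end{aligned}\tag{20}
$$

The integrators start empty, so $\nu^0=\xi^0$.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $\kappa\ge1$ and $h_1,h_2\ge0$, there are a weighted graph with at most four agents satisfying Assumption 2, and a nonconsensus state $\lambda^0$, for which (20) satisfies

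$$
\|\lambda^k-\bar\lambda^k\|\ge\tfrac14\|\lambda^0-\bar\lambda^0\|\qquad\text{for all }k\le c\kappa.
$$

*Proof.* Put $\mu=1/\kappa$. We fix a small absolute constant $\delta\in(0,\frac12]$, and then choose $c$ small in terms of $\delta$.

**Large gains.** Suppose that $h_1+h_2\ge2$. Take two agents with $\eta_2=1$ and opposite initial values. Both reset in every round. The state is multiplied by $1-h_1-h_2\le-1$ each time, so the disagreement never decreases.

**Small integral gain.** Suppose that $h_1+h_2<2$ and $h_2\le\mu/\delta^3$. Take two agents with $\eta_2=\mu$ and values $\pm s^k$. Then $|\nu_i^k|\le(k+1)\mu\max_{j\le k}|s^j|$. For $k\le c\kappa$, it follows that

$$
|s^k-s^0|\le(2c+c^2/\delta^3)\max_{j\le k}|s^j|.
$$

If $2c+c^2/\delta^3\le\frac14$, then $|s^k|\ge\frac23|s^0|$ throughout this period.

**The remaining gains.** Suppose that $h_1+h_2<2$ and $h_2>\mu/\delta^3$. We construct a persistent oscillation that keeps clearing the integrators.

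Put $\tau=\delta h_2$ and $\eta=\delta\tau$. Then $\tau<2\delta$ and $\mu<\delta^2\tau$. Take a four-cycle with

$$
a_{12}=a_{34}=(\eta-\mu)/2,\qquad a_{23}=a_{41}=\mu/2.
$$

Its nonzero eigenvalues are $\mu$, $\eta-\mu$ and $\eta$, all in $[\mu,1]$. We start with $\lambda_3=-\lambda_2$ and $\lambda_4=-\lambda_1$, and (20) preserves these relations.

Set $\xi_\pm=(\xi_1\pm\xi_2)/2$ and $y_i=\tau\nu_i$. Then $\xi_+=\mu(\lambda_1+\lambda_2)/2$ and $\xi_-=\eta(\lambda_1-\lambda_2)/2$. The dynamics become

$$
\begin{aligned}
\xi_+^{k+1}&=\xi_+^k-\mu\Big(h_1\xi_+^k+\frac{y_1^k+y_2^k}{2\delta}\Big),\\
\xi_-^{k+1}&=\xi_-^k+\tau\Big(\frac{y_2^k-y_1^k}2-\delta h_1\xi_-^k\Big).
\end{aligned}\tag{21}
$$

Moreover, $y_i^{k+1}=y_i^k+\tau\xi_i^{k+1}$, with the first term omitted at a reset. A round without a reset is therefore an Euler step of length $\tau$ for

$$
\dot\xi_+=0,\qquad\dot\xi_-=\tfrac12(y_2-y_1),\qquad\dot y_1=\xi_++\xi_-,\qquad\dot y_2=\xi_+-\xi_-,\tag{22}
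$$

up to an error $O(\delta\tau)$ on bounded states. By the discrete Gronwall inequality, a reset-free stretch of at most $3/\tau$ rounds from such a state stays within $O(\delta)$ of the solution of (22). All implied constants below are absolute.

Call a round *marked* if $\xi_+>0$ and the following holds, after dividing the state by $\xi_+$ and possibly exchanging agents 1 and 2:

$$
|\xi_1|\le3\tau,\qquad|y_1|\le3\tau,\qquad1\le y_2\le\tfrac52.
$$

Both operations commute with the dynamics.

Start from $\xi_+=1$ and $\xi_-=-\sqrt2$. The solution of (22) with $y_1=y_2=0$ initially has $\xi_-=-\sqrt2\cos t$. Its first zero crossing is that of $\xi_1$ at $t=\pi/4$. There $\dot\xi_1=1$ and $y_2=1+\pi/4$. For small $\delta$, the first reset of (20) is thus a marked round.

We show that each marked round is followed by another. Normalize as above, and let $Y$ be the value of $y_2$. The solution of (22) from $(\xi_+,\xi_-,y_1,y_2)=(1,-1,0,Y)$ has

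$$
\xi_-(t)=-\cos t+\tfrac Y2\sin t.
$$

It first reaches $1$ at $t_*=2\arctan(2/Y)\in[1.34,2.22]$. On $[0,t_*]$ it satisfies

$$
\tfrac12\le\dot\xi_-\le1.61,\qquad y_1+y_2=Y+2t<7.
$$

Also $\int_0^{t_*}\xi_-\,dt=0$, so $y_1(t_*)=t_*$.

During the first 20 rounds after the marked round, the discrete state moves by $O(\tau)$, whether or not agent 1 resets. In each of these rounds $\xi_1$ gains at least $\tau/4$, so it is positive at their end.

From then until the next reset, the Gronwall estimate applies. By (21), $\xi_1$ keeps increasing, while $\xi_2$ loses between $\tau/4$ and $2\tau$ per round. The next reset therefore belongs to agent 2 and occurs at rescaled time $t_*+O(\delta)$. In that round,

$$
|\xi_2|\le2\tau,\qquad y_2=\tau\xi_2,\qquad y_1=t_*+O(\delta),\qquad\xi_+=1+O(\delta).
$$

For small $\delta$ this round is marked, with the two agents exchanged.

By induction, $\xi_+>0$ and $|y_1+y_2|\le8\xi_+$ in every round. The first line of (21) gives

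$$
\xi_+^{k+1}\ge\big(1-\mu(2+4/\delta)\big)\xi_+^k.
$$

For small $c$, we obtain $\xi_+^k\ge\frac12$ whenever $k\le c\kappa$. Finally, $\bar\lambda^k=0$ and

$$
\|\lambda^k\|^2=(\xi_+^k/\mu)^2+(\xi_-^k/\eta)^2.
$$

Thus $\|\lambda^k\|\ge1/(2\mu)$ in this period, whereas $\|\lambda^0\|^2\le(1+2\delta^2)/\mu^2$. The claim follows. ∎

### 4.2 Case 2. Linear Protocols

Consider a linear protocol

$$
p^{k+1}=p^k-\sum_{j\le k}h_{kj}Lp^j
$$

whose coefficients do not depend on the graph. It gives $p^k=Q_k(L)p^0$, where $Q_k$ is a polynomial of degree at most $k$ with $Q_k(0)=1$. The next statement adapts the classical obstruction of [24], and we include a proof.

**Proposition 1.** For any such polynomials, there are no constant $c>0$ and nondecreasing function $M$ such that

$$
|Q_k(L)s|\le M(1/\eta_2)\,e^{-ck\sqrt{\eta_2}}\,|s|
$$

holds for all $k$, all $s\perp\mathbf1$, and all connected regular graphs with the weights of Lemma 1.

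*Proof.* Join two cliques of size $N$ by an $r$-regular bipartite graph, where $1\le r\le N/2$. For the unweighted Laplacian, the vector equal to $\pm1$ on the two cliques has eigenvalue $2r$. On vectors that sum to zero on each clique, the Rayleigh quotient is at least $N$. After weighting, $\eta_2=r/(N-1+r)$. These numbers are dense in $[0,\frac13]$.

If the stated bound held, continuity would give, for every $a\in(0,1)$,

$$
|Q_k(t/3)|\le M(3/a)\,e^{-ck\sqrt{t/3}}\qquad(a\le t\le1).
$$

Put

$$
t(\zeta)=\frac{1+a}2-\frac{1-a}4(\zeta+\zeta^{-1}),\qquad\zeta_0=\frac{1-\sqrt a}{1+\sqrt a}.
$$

Then $t(\zeta_0)=0$, and $t$ maps the unit circle onto $[a,1]$. The Poisson kernel of the disk at $\zeta_0$ equals $\sqrt a/t(e^{\mathrm i\vartheta})$.

The polynomial $\zeta^kQ_k(t(\zeta)/3)$ takes the value $\zeta_0^k$ at $\zeta_0$, and the logarithm of its modulus is subharmonic. Apply the Poisson inequality, divide by $k$, and let $k\to\infty$. This gives

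$$
\frac c{\sqrt3\,\pi}\int_0^\pi t(e^{\mathrm i\vartheta})^{-1/2}\,d\vartheta\le\frac{\ln(1/\zeta_0)}{\sqrt a}.
$$

As $a\to0$, the right side tends to $2$. The integrand tends to $1/\sin(\vartheta/2)$, so the left side diverges by Fatou's lemma. This is a contradiction. ∎

## 5. Conclusions

Local resets can improve the order of the convergence time of distributed dispatch, and the improvement depends on the reset law. The zero-crossing consensus protocol needs $\Omega(\kappa)$ rounds in the worst case. The relative-threshold law (3) has a time constant of order $\sqrt\kappa$ with fixed gains, which no linear protocol with graph-independent coefficients achieves. Under Assumption 1, it solves the ED problem with line losses and capacity limits with time constant $O(\sqrt{\kappa/\rho})$, without spectral information.

The constants are conservative, and we report no numerical tests. Theorem 2 concerns a fixed graph and constant loads, and it gives supply-demand balance only asymptotically. We leave open whether the round counter and the knowledge of $\rho$ can be removed when capacity limits bind.
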